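# Solution Recovery for Signomial and Polynomial Optimization via Conditional SAGE Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray, Chandrasekaran and Wierman observed that the dual variables of a conditional SAGE relaxation often encode a nearly optimal point, even when the relaxation is not tight. We ask whether a good SAGE bound always yields a good point, with the error of the point measured against the gap of the bound. For signomials on compact convex sets it does.

Convex programming turns a level-zero certificate into a point whose error is at most $\kappa-1$ times the gap, where $\kappa$ is the multiplicative range of the negative terms. Achieving any smaller constant is NP-hard. The original perspective-based recovery method can fail when the gap is zero, but it catches up at higher levels. It inherits finite and exponential convergence from the bounds, and it inherits any polynomial rate up to a logarithmic factor. No uniqueness or nondegeneracy of minimizers is assumed. For polynomials on centered boxes and balls, a tight certificate still yields a minimizer, but no constant ratio is achievable unless P = NP.

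**Keywords:** global optimization, SAGE certificates, signomial programming, rounding, hardness of approximation.

## 1 Introduction

Signomials are finite linear combinations of exponentials of linear functions. Minimizing a signomial $f$ over a convex set $X$ is NP-hard, but lower bounds can be computed by relative entropy programming. Chandrasekaran and Shah introduced SAGE certificates for this purpose [2]. Murray, Chandrasekaran and Wierman [1] built the set $X$ into the certificates, and obtained a hierarchy of bounds $f^{(0)}\le f^{(1)}\le\cdots$ on the minimum $f^\star$.

A lower bound is usually wanted together with a point. Algorithm 1 of [1] finds points in an unusual way. The dual relaxation has one auxiliary vector for each exponent, and a perspective transformation sends each such vector into $X$. In the first example of [1], this method finds the minimizer at level zero, although optimality is only certified at level three. We know of no guarantee for the method unless the dual solution is the moment vector of a single point.

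This article asks the following question.

> *If a SAGE bound is within $\epsilon$ of the minimum, can a point within $O(\epsilon)$ of the minimum be recovered? Does the perspective method recover one?*

For sums of squares the first question has a negative answer unless P = NP, even when $\epsilon=0$. Indeed, suppose the integers $a_1,\dots,a_n$ can be split into two groups of equal sum. Then $\sum_i(x_i^2-1)^2+(a\cdot x)^2$ comes with a tight sum-of-squares certificate, yet any minimizer solves the partition problem. We show that SAGE certificates behave differently, and we determine by how much.

### 1.1 Article outline and contributions

Write $\mathrm{gap}_j=f^\star-f^{(j)}$. Section 2 recalls the relaxations and discusses earlier work.

Section 3 treats recovery from a primal certificate. Theorem 2 produces a point with error at most $(\kappa-1)\,\mathrm{gap}_0$, where $\kappa$ is defined below. Theorem 3 shows that, unless P = NP, this constant is optimal for every $\kappa>1$.

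Section 4 treats the perspective method. Its results hold for every optimal dual solution.

- If level $j$ is tight, the method returns an exact minimizer from level $(j+1)\dim X-1$ onward. If the bound does not move between levels $j$ and $(j+1)(\dim X+1)-1$, then it is tight (Theorem 5).
- At levels $\ell$ large compared with $j^2$, the error is at most $O((j+1)/\sqrt\ell)\cdot\mathrm{gap}_j$. The constants are explicit and do not involve the coefficients of $f$ (Theorem 6).
- If level $j$ has gap at most $\epsilon$, then level $O((j+1)\log(1/\epsilon))$ returns a point with error $O(\epsilon)$ (Theorem 7).

For $j=0$, worked examples show that both thresholds in Theorem 5 are exact and that the estimate in Theorem 6 has the right order.

Section 5 treats polynomials. It extends exact recovery to minimizers with zero coordinates, which the guarantee in [1, §4.2] excludes.

### 1.2 Notation and preliminary definitions

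Until Section 5, $X\subset\mathbb R^n$ is a compact convex set of dimension $d\ge1$. We fix distinct exponents $\alpha_1=0,\alpha_2,\dots,\alpha_m\in\mathbb R^n$ with $m\ge2$, and define the following functions of $x$:
$$y_i=\exp(\alpha_i\cdot x),\qquad f=\sum_{i=1}^m c_iy_i,\qquad w=\sum_{i=1}^m y_i,\qquad p_i=y_i/w .$$
Our estimates involve two numbers,
$$\kappa=\max\{y_k(x)/y_k(x') : x,x'\in X,\ k=1\text{ or }c_k<0\},\qquad \theta=\min_{i}\min_{x\in X}p_i(x).$$
Note that $\kappa\geq 1$ and $0<\theta\le1/m$.

Let $\mathcal N_s$ be the set of $u\in\mathbb N^m$ whose entries sum to $s$. We write $y^u=\prod_i y_i^{u_i}$, and $\binom su$ for the multinomial coefficient. Let $\mathcal A_s$ be the set of exponents $\sum_i u_i\alpha_i$ with $u\in\mathcal N_s$. Since $\alpha_1=0$, we have $\mathcal A_s\subset\mathcal A_{s+1}$.

Falling factorials are written $(a)_k=a(a-1)\cdots(a-k+1)$ and $(N)_u=\prod_i(N_i)_{u_i}$. Unit vectors are $\mathbf e_i$, and $t_+=\max(t,0)$. A *posynomial* is a signomial with nonnegative coefficients.

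## 2 Background

### 2.1 Conditional SAGE certificates

A signomial is *$X$-AGE* if it is nonnegative on $X$ and has at most one negative coefficient. A sum of such signomials is *$X$-SAGE*. The hierarchy of [1, §3.4] is
$$f^{(\ell)}=\sup\{\gamma : w^\ell(f-\gamma)\text{ is $X$-SAGE over the exponents }\mathcal A_{\ell+1}\}.$$

We use the absence of cancellation in SAGE decompositions ([1, Corollary 5], following [3]). An $X$-SAGE signomial with at least one negative term is a sum of $X$-AGE signomials, one for each negative term, and each summand has zero coefficients at the exponents of the other negative terms. The coefficients of the summands are then bounded by those of the sum, so the $X$-SAGE cone is closed.

**Lemma 1.** *Suppose $w^j(f-\gamma)$ is $X$-SAGE. Put $J=j+1$ and $B=\|c-\gamma\mathbf e_1\|_\infty$. There are numbers $a_{uu'}\ge0$ and $b_u\ge0$, indexed by $u,u'\in\mathcal N_J$, such that*
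$$w^j(f-\gamma)=\sum_uF_u,\qquad F_u=\sum_{u'}a_{uu'}y^{u'}-b_uy^u\ \ge0\ \text{ on }X,\tag{1}$$
$$b_u\le B\binom Ju,\qquad \sum_u a_{uu'}\le B\binom J{u'}.\tag{2}$$

*Proof.* Each coefficient of $w^j(f-\gamma)$ is, in absolute value, at most $B$ times the corresponding coefficient of $w^J=\sum_u\binom Juy^u$. Take a decomposition without cancellation, or a single summand if there is no negative term. Several multi-indices $u$ may represent the same exponent. Divide each summand among the representatives of its negative exponent, and each positive term among the representatives of its exponent, in proportion to $\binom Ju$. ∎

We put $h_u=y^{-u}F_u$. This function is a posynomial minus a constant, so it is convex, and it is nonnegative on $X$. Dividing (1) by $w^J$ gives
$$p_1\,(f-\gamma)=\sum_up^uh_u.\tag{3}$$

### 2.2 Dual relaxations and the perspective method

A *dual solution at level $\ell$* consists of numbers $v_\beta>0$ and points $x_\beta\in X$, indexed by $\beta\in\mathcal A_{\ell+1}$, such that
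$$v_{\beta'}\ge v_\beta\exp\big((\beta'-\beta)\cdot x_\beta\big)\ \text{ for all }\beta,\beta',\qquad L(w^\ell)=1.\tag{4}$$
Here $L$ is the linear functional that sends $\exp(\beta\cdot x)$ to $v_\beta$. The *value* of the solution is $L(w^\ell f)$.

In the variables $v_\beta$ and $z_\beta=v_\beta x_\beta$, the inequalities in (4) are the convex constraints describing the dual $X$-SAGE cone in [1, §3.2]. The closures taken there add only the zero vector. Indeed, if some $v_\beta$ is positive, compactness supplies $x_\beta$, and then every $v_{\beta'}$ is positive.

The set of dual solutions is nonempty and compact. By the bipolar theorem their least value is $f^{(\ell)}$, and the supremum defining $f^{(\ell)}$ is attained.

The *perspective method* [1, Algorithm 1] lists the points $x_\beta$ and sorts them by objective value. When none of them reproduces $v$, it adds a minimizer over $X$ of $\sum_\beta(\log v_\beta-\beta\cdot x)^2$. We write $\hat x$ for the best of the points $x_\beta$. Our guarantees concern $\hat x$, and so they also hold for the full method. For a multi-index $N$, the symbols $v_N$ and $x_N$ refer to the exponent $\sum_i N_i\alpha_i$.

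### 2.3 Earlier work on recovery

Convergence of the bounds $f^{(\ell)}$ was proved by Wang, Jaini, Yu and Poupart [4] for rational exponents, and by Dressler and Murray [5] for real exponents. Those theorems do not concern recovered points. The criteria in [1, 2] identify a minimizer when the dual vector is the moment vector of a point.

For sums of nonnegative circuit polynomials, Seidler [6], building on work of Müller, starts a local search at the barycenter of the minimizers of the summands. This heuristic is the closest predecessor of Section 3. Zero sets of such sums are studied in [7, 8]. We use a conditional version of the known fact that these sets are affine in logarithmic coordinates.

For moment relaxations, exact extraction usually rests on a rank condition and on finiteness of the set of minimizers [9, 10]. Rounding by conditioning gives worst-case guarantees for other hierarchies [11], most recently over general convex bodies [12]. Those guarantees are measured against the size of the objective, whereas ours are measured against the actual gap of the instance. Our proofs compare sampling with and without replacement, a device familiar from finite de Finetti theorems [13] and from effective versions of Pólya's theorem [14].

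## 3 Recovery from primal certificates

### 3.1 Certificate rounding

Let $I=\{1\}\cup\{k:c_k<0\}$. A level-zero certificate without cancellation has the form
$$f-\gamma=\sum_{k\in I}y_kh_k,$$
where each $h_k$ is a posynomial minus a constant and is nonnegative on $X$. Only the factors $y_k$ prevent this sum from being convex, so we replace them by constants.

> **Algorithm A** (certificate rounding).
> 1. For each $k\in I$, compute $\omega_k=\min_Xy_k$ by minimizing a linear function over $X$.
> 2. Form the convex function $H=\sum_{k\in I}\omega_kh_k$.
> 3. Return a minimizer $\tilde x$ of $H$ over $X$, and the number $\tilde\gamma=\gamma+H(\tilde x)$.

When $X$ is given by posynomial inequalities, Step 3 is a geometric program.

**Theorem 2.** *Algorithm A satisfies $\gamma\le\tilde\gamma\le f^\star$ and $f(\tilde x)-\gamma\le\kappa(\tilde\gamma-\gamma)$. In particular,*
$$f(\tilde x)-f^\star\le(\kappa-1)(f^\star-\gamma).$$

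*Proof.* On $X$ we have $h_k\ge0$ and $\omega_k\le y_k\le\kappa\omega_k$. Hence $0\le H\le f-\gamma\le\kappa H$. Minimize both sides of the middle inequality, and evaluate the last inequality at $\tilde x$. ∎

Thus the bound $\gamma$ is tight exactly when $H(\tilde x)=0$, and in that case $\tilde x$ is a minimizer. Otherwise $\tilde\gamma$ closes at least a fraction $1/\kappa$ of the gap. An error $\epsilon$ in Step 3 adds at most $\kappa\epsilon$ to the final estimate.

### 3.2 A first worked example

Example 1 of [1], written in geometric variables, minimizes $f=t_1/(2t_2)-t_1-5/t_2$ subject to
$$t_2/t_3+t_2+t_1t_3/20\le100,\qquad (70,1,\tfrac12)\le t\le(150,30,21).$$
Its reported level-zero bound agrees, up to solver accuracy, with $\gamma=-1035/7$. This number has the certificate
$$f-\gamma=t_1\Big(\frac3{7t_2}+\frac{1035}{7t_1}-1\Big)+\frac1{t_2}\Big(\frac{t_1}{14}-5\Big).$$
The weights in Algorithm A are $70$ and $1/30$, so
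$$H=\frac{30}{t_2}+\frac{10350}{t_1}+\frac{t_1}{420}-70-\frac16 .$$
This function decreases in $t_1$ and $t_2$ throughout the box. It is therefore minimized at the feasible point $(150,30,2)$, where it equals $4/21$.

We obtain $\tilde\gamma=-443/3=f(150,30,2)$. Algorithm A both finds the minimizer and proves its optimality at level zero.

### 3.3 The ratio $\kappa$ is optimal

Algorithm A ignores the dual solution and treats the factors $y_k$ crudely. Nevertheless, no efficient method has a better worst-case ratio.

**Theorem 3.** *Fix $1\le\rho<\kappa_0$. Consider signomials with rational data on rational polytopes $X$, with $\kappa\le\kappa_0$. Unless P = NP, no polynomial-time algorithm always returns $x\in X$ with*
$$f(x)-f^{(0)}\le\rho\,(f^\star-f^{(0)}).$$
*This holds even if the algorithm is given an optimal certificate and an optimal dual solution at level zero.*

We reduce from Label Cover. An instance is a bipartite graph with sides $U$ and $U'$, in which all vertices of $U$ have the same degree, together with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $U'$. It satisfies $e$ if $\pi_e$ sends the label of one endpoint to the label of the other.

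For each $\varepsilon>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\varepsilon^2$ of the edges [15, 16, 17]. Encoding such instances by linear equations is standard; see [18].

*Proof of Theorem 3.* Choose a rational $a$ with $\log\rho<a\le\log\kappa_0$, and a small rational $\varepsilon$ with $0<\varepsilon<\min(a,1)$.

Let $P$ be the polytope of families $q=(q_u)_{u\in U}$ of probability vectors on $\Sigma$ with the following property. For each $u'\in U'$, the image of $q_u$ under $\pi_e$ is the same distribution for all edges $e=uu'$. If $P$ is empty, the instance is not satisfiable. Otherwise put
$$X=\{(s,s')\ge0:s+s'\in P\}\subset[0,1]^n,\qquad f(x)=\sum_{i=1}^ne^{-ax_i}(e^{\varepsilon x_i}-1).$$
Then $\kappa\le e^a\le\kappa_0$.

Each summand of $f$ is $X$-AGE, which certifies $f^{(0)}\ge0$. For the dual, take $v_\beta=1$ for all $\beta$ and fix $q\in P$. Every exponent $\beta$ is nonpositive and has at most one nonzero entry. Let $x_\beta$ be a point among $(q,0)$ and $(0,q)$ that satisfies $\beta\cdot x_\beta=0$. This is a dual solution of value $0$. Thus $f^{(0)}=0$, and both optimal solutions are explicit.

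If the instance is satisfiable, then $X$ contains a $0/1$ vector with $|U|$ ones. Hence
$$f^\star\le|U|\,e^{-a}(e^\varepsilon-1).\tag{5}$$

Now suppose no labeling satisfies more than a fraction $\varepsilon^2$ of the edges. Take $x=(s,s')\in X$ and $q=s+s'$. Call $u\in U$ *heavy* if some entry of $q_u$ is at least $\varepsilon$. Give each heavy vertex such a label, and label each $u'\in U'$ at random according to its common image distribution. Every edge at a heavy vertex is then satisfied with probability at least $\varepsilon$. So at most $\varepsilon|U|$ vertices are heavy.

The coordinates of $x$ belonging to the other vertices are smaller than $\varepsilon$ and sum to at least $(1-\varepsilon)|U|$. Therefore
$$f(x)\ge|U|\,e^{-a\varepsilon}\varepsilon(1-\varepsilon)\quad\text{for all }x\in X.\tag{6}$$

As $\varepsilon\to0$, the ratio of the right sides of (6) and (5) tends to $e^a>\rho$. Fix $\varepsilon$ so that this ratio exceeds $\rho$. Evaluating $f$ approximately at the output of the algorithm then distinguishes the two cases. ∎

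## 4 Recovery from dual relaxations

The perspective method never sees a certificate. We analyze it by testing a dual solution at level $\ell$ against a certificate from a lower level $j$.

Throughout this section $0\le j\le\ell$, $J=j+1$, $M=\ell+1$ and $\gamma=f^{(j)}$. We fix a certificate as in Lemma 1 and a dual solution at level $\ell$, and we put
$$G=L(w^\ell f)-\gamma .$$
If the dual solution is optimal, then $G=f^{(\ell)}-f^{(j)}\le\mathrm{gap}_j$.

**Lemma 4.** *For $\eta\in\mathcal N_{M-J}$ and $u\in\mathcal N_J$, we have $L(y^\eta F_u)\ge v_{\eta+u}h_u(x_{\eta+u})\ge0$. Consequently,*
$$G=\sum_{\eta,u}\binom{M-J}\eta L(y^\eta F_u)\ \ge\ \sum_{N\in\mathcal N_M}\binom MNv_N\sum_u\frac{(N)_u}{(M)_J}\,h_u(x_N).\tag{7}$$

*Proof.* Condition (4) gives $v_{\eta+u'}\ge v_{\eta+u}\,y^{u'-u}(x_{\eta+u})$. Applying this to each positive term of $F_u$ proves the first claim. For (7), multiply (1) by $w^{M-J}$ and apply $L$. Then set $N=\eta+u$ and use
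$$\binom{M-J}{N-u}=\binom MN\frac{(N)_u}{(M)_J}.\qquad∎$$

### 4.1 Exact recovery

**Theorem 5.**

1. *If $f^{(j)}=f^\star$ and $\ell+1\ge d(j+1)$, then every optimal dual solution at level $\ell$ has $f(\hat x)=f^\star$.*
2. *If $f^{(\ell)}=f^{(j)}$ and $\ell+1\ge(d+1)(j+1)$, then $f^{(j)}=f^\star$.*

*Proof.* Take an optimal dual solution. In both cases $G=0$. The sets $Z_u=\{x\in X:h_u(x)=0\}$ are convex, and by (3) their intersection is $\{x\in X:f(x)=\gamma\}$. By (7),
$$x_N\in Z_u\quad\text{whenever }N\in\mathcal N_M\text{ and }N\ge u .$$
If $kJ\le M$, some $N\in\mathcal N_M$ dominates the sum of any $k$ given elements of $\mathcal N_J$. So any $k$ of the sets $Z_u$ contain a common point $x_N$. Taking $k=d+1$ and applying Helly's theorem proves the second claim.

For the first claim, let $x^\star$ minimize $f$, so that $x^\star$ lies in every $Z_u$. If $x\in Z_u$, then $h_u$ is constant on the segment from $x^\star$ to $x$. By strict convexity of the exponential, each monomial $y^{u'-u}$ with $a_{uu'}>0$ is constant on that segment. Conversely, if these monomials take the same values at $x$ and $x^\star$, then $h_u(x)=0$.

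It follows that $Z_u=X\cap V_u$, where $V_u$ is an affine subspace of the affine hull of $X$ and contains $x^\star$. A strictly decreasing chain of such subspaces has at most $d$ steps. So at most $d$ of the sets $Z_u$ already cut out the whole intersection, and some $x_N$ lies in all of those. ∎

### 4.2 A second worked example

The delay in Theorem 5(1) is needed even for a separable problem on a box. Let $n\ge2$ and
$$X=[0,1]^n,\qquad f(x)=\sum_{i=1}^n(e^{-x_i}-e^{-2x_i}).$$
Each summand is $X$-AGE, so $f^{(0)}=f^\star=0$, and the origin is the only minimizer. Theorem 5 guarantees recovery from level $n-1$ onward.

Let $\ell\le n-2$. Each $\beta\in\mathcal A_{\ell+1}$ is a nonpositive integer vector with at least one zero entry. Let $x_\beta$ be the indicator vector of the zero entries of $\beta$. Put $v_\beta=v_0/e$ for $\beta\ne0$, and choose $v_0$ so that $L(w^\ell)=1$.

These choices satisfy (4). For $\beta\ne0$ we have $(\beta'-\beta)\cdot x_\beta\le0$, and for $\beta'\neq0$ we have $\beta'\cdot x_0\le-1$. The signomial $w^\ell f$ has no constant term and its coefficients sum to zero. So the dual solution has value $0$ and is optimal.

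However, every point $x_\beta$ has $f(x_\beta)\ge e^{-1}-e^{-2}$. The least-squares step also fails. Since $v_0\le1$, we have $\log v_\beta<0$ for $\beta\neq0$. The partial derivatives $-2\sum_\beta\beta_i\log v_\beta$ of the least-squares objective at the origin are therefore negative, and its minimizer over $X$ is not the origin.

The same failure occurs throughout the relative interior of the optimal set, taken in the variables $(v,z)$. Every dual solution of this problem has $z_\beta\ge0$ and $v_\beta\le v_0\le1$. A relative interior point is a convex combination of such a solution and ours, with positive weight on ours. It therefore has $z_\beta\ne0$ for all $\beta$, and $v_\beta<1$ for $\beta\ne0$.

By contrast, Algorithm A solves this problem at level zero.

### 4.3 Approximate recovery

The next two theorems hold for every dual solution, whether or not it is optimal.

**Theorem 6.** *Suppose $\ell\geq1$ and*
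$$\delta:=4\sqrt{\frac{\log m}{\theta\ell}}+\frac{j+3}{\theta\ell}<1.$$
*Then*
$$f(\hat x)-f^{(j)}\le(1-\delta)^{-(j+1)}\,\big(L(w^\ell f)-f^{(j)}\big).$$

The factor $(1-\delta)^{-(j+1)}$ is close to one when $\ell$ is large compared with $j^2$. If we accept a constant factor and a small additive error, a level nearly linear in $j$ suffices.

**Theorem 7.** *There is a constant $C$, depending only on $\theta$, with the following property. If $\Lambda\ge1$ and $\ell\ge C(j+1)\Lambda$, then*
$$f(\hat x)-f^{(j)}\le\frac8\theta\big(L(w^\ell f)-f^{(j)}\big)+\frac{12m}\theta\,\|c-f^{(j)}\mathbf e_1\|_\infty\,e^{-2\Lambda}.$$

Together these results transfer convergence rates from bounds to points. Let $\mathrm{err}_\ell$ be the supremum of $f(\hat x)-f^\star$ over all optimal dual solutions at level $\ell$.

**Corollary 8.** *We always have $\mathrm{err}_\ell\to0$. Moreover, for $a>0$:*

1. *if $\mathrm{gap}_j=O(j^{-a})$, then $\mathrm{err}_\ell=O((\log\ell/\ell)^a)$;*
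2. *if $\mathrm{gap}_j=O(e^{-aj})$, then $\mathrm{err}_\ell=O(e^{-a'\ell})$ for some $a'>0$;*
3. *if $\mathrm{gap}_j=0$ for some $j$, then $\mathrm{err}_\ell=0$ for all large $\ell$.*

*Proof.* Theorem 6 gives $\mathrm{err}_\ell\le((1-\delta)^{-(j+1)}-1)\,\mathrm{gap}_j$, and taking $j=0$ proves convergence.

For (1), apply Theorem 7 with $\Lambda=a\log\ell$ and $j+1=\lfloor\ell/(C\Lambda)\rfloor$. The norm in that theorem is bounded independently of $j$, since $f^{(0)}\le f^{(j)}\le f^\star$.

For (2), choose $\lambda>0$ with $1-2\lambda>e^{-a}$, and apply Theorem 6 with $j=\lfloor\lambda\theta\ell\rfloor$. For large $\ell$ we have $\delta\le2\lambda$, so $\mathrm{err}_\ell=O\big((e^{-a}/(1-2\lambda))^j\big)$.

Claim (3) is Theorem 5(1). ∎

To prove the theorems we compare the weights $(N)_u/(M)_J$ in (7) with the weights $p(x_N)^u$ in (3). This requires $N/M$ to be close to $p(x_N)$ for typical $N$. The next lemma shows that dual feasibility alone forces this.

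**Lemma 9.** *Let $1\le s\le M$ and $\tau=1/(\theta s)$. Draw $K\in\mathcal N_s$ with probability $\mu(K)$ proportional to $\binom sKv_K$, and put*
$$r_i=\frac{K_i}{s\,p_i(x_K)},\qquad \Delta=1-\frac{r_{\min}}{r_{\max}}.$$
*Then $r_{\min}\le1\le r_{\max}$, and $\mathbb E\Delta\le4\sqrt{\tau\log m}+2\tau$.*

*Proof.* Write $p=p(x_K)$. The first claim follows from $\sum_ip_ir_i=1$.

Fix an integer $k\ge1$ with $k\tau<1$. For $i\ne i'$ put
$$T_{ii'}=\frac{(r_{i'}-k\tau)_+}{r_i+k\tau}.$$
If $K_{i'}<k$, then $T_{ii'}=0$. Otherwise let $K'=K+k(\mathbf e_i-\mathbf e_{i'})$. By (4),
$$\frac{\mu(K')}{\mu(K)}=\frac{(K_{i'})_k}{(K_i+k)_k}\,\frac{v_{K'}}{v_K}\ge\Big(\frac{(K_{i'}-k)\,p_i}{(K_i+k)\,p_{i'}}\Big)^k\ge T_{ii'}^k .$$
The map $K\mapsto K'$ is injective, so $\mathbb E\,T_{ii'}^k\le1$.

Let $T=\max_{i\ne i'}T_{ii'}=(r_{\max}-k\tau)/(r_{\min}+k\tau)$. Then $\mathbb E\,T^k\le m^2$. Jensen's inequality and $r_{\max}\ge1$ give
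$$1-\frac{2\log m}k\le m^{-2/k}\le\mathbb E\,\frac1T\le\frac{1-\mathbb E\Delta+k\tau}{1-k\tau}.$$
Hence $\mathbb E\Delta\le2k\tau+2(\log m)/k$. This inequality is trivial when $k\tau\ge1$, so it holds for every $k\geq1$. Take $k=\lceil\sqrt{(\log m)/\tau}\,\rceil$. ∎

*Proof of Theorem 6.* Apply Lemma 9 with $s=\ell$. The normalization $L(w^\ell)=1$ says that $\mu(K)=\binom\ell Kv_K$.

In (7), keep only the terms with $N=K+\mathbf e_1$ and $K\in\mathcal N_\ell$. Since $\alpha_1=0$, we have $v_N=v_K$ and $x_N=x_K$. With $p=p(x_K)$,
$$\binom MNv_N=\frac{M\mu(K)}{K_1+1}\ge\frac{M\mu(K)}{\ell p_1(r_{\max}+\tau)},\qquad (M)_J\le M\ell^j,$$
$$(N)_u\ge\prod_i(K_i-j)_+^{u_i}\ge\ell^Jp^u(r_{\min}-j\tau)_+^J .$$
Because $r_{\max}\ge1$, we also have
$$\frac{(r_{\min}-j\tau)_+^J}{r_{\max}+\tau}\ge\Big(\frac{(r_{\min}-j\tau)_+}{r_{\max}+\tau}\Big)^J\ge(1-\Delta-J\tau)_+^J .$$
The coefficient of $h_u(x_K)$ in (7) is thus at least $\mu(K)(1-\Delta-J\tau)_+^J\,p^u/p_1$. Summing over $u$ with (3), and then applying Jensen's inequality, we obtain
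$$G\ge\mathbb E\big[(1-\Delta-J\tau)_+^J\,(f(x_K)-\gamma)\big]\ge(1-\mathbb E\Delta-J\tau)_+^J\,(f(\hat x)-\gamma).$$
By Lemma 9, $\mathbb E\Delta+J\tau\le\delta$. ∎

When $\ell$ is much smaller than $j^2$, the two sets of weights are no longer comparable for every $u$. They remain comparable when $u/J$ is close to $N/M$. The other summands $F_u$ must be charged to the exponents of their positive terms instead of the exponent of their negative term. The appendix carries this out and proves Theorem 7.

### 4.4 A third worked example

One family shows that Theorem 5(2) and Theorem 6 are sharp for $j=0$. For $n\ge2$ and $\varepsilon>0$, let
$$X=\Big\{x\in\mathbb R^n_+:\sum_i x_i=\varepsilon\Big\},\qquad f(x)=\sum_{i=1}^n(1-e^{-x_i}).$$
Here $d=n-1$ and $m=n+1$. The summands are $X$-AGE, so $f^{(0)}\ge0$. Concavity gives $f^\star=1-e^{-\varepsilon}$.

Take $v_\beta$ proportional to $\exp(\max_{x\in X}\beta\cdot x)$, and let $x_\beta$ attain the maximum. After normalization this satisfies (4).

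To compute its value, draw $\ell$ exponents independently and uniformly from $0,-\mathbf e_1,\dots,-\mathbf e_n$. Let $Y_\ell$ be the smallest of the counts of the $n$ nonzero exponents. Let $D_\ell$ be the event that this smallest count occurs more than once.

If $\beta$ is the sum of the draws, then $v_\beta$ is proportional to $e^{-\varepsilon Y_\ell}$. The sum $\sum_i(v_\beta-v_{\beta-\mathbf e_i})$ equals $0$ on $D_\ell$, and equals $f^\star v_\beta$ otherwise. Therefore
$$\frac{\mathrm{gap}_\ell}{f^\star}\ge\frac{\mathbb E[e^{-\varepsilon Y_\ell}\mathbf 1_{D_\ell}]}{\mathbb E[e^{-\varepsilon Y_\ell}]}.\tag{8}$$

For $\ell\le n-2$, at least two counts vanish. So $f^{(0)}=\dots=f^{(d-1)}=0<f^\star$, and the threshold in Theorem 5(2) cannot be lowered.

As $\varepsilon\to0$, the right side of (8) tends to $\Pr(D_\ell)$, and $\theta$ tends to $1/m$. One more draw raises the smallest count with probability $(1-\Pr(D_\ell))/m$. Hence
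$$\sum_{s<\ell}\Pr(D_s)=\ell-m\,\mathbb EY_\ell\sim\sqrt{m\ell}\ \mathbb E\max_{i\le n}\zeta_i\qquad(\ell\to\infty),$$
where $\zeta_1,\dots,\zeta_m$ are independent standard normal variables. The asymptotic formula follows from the central limit theorem. After centering and division by $\sqrt{\ell/m}$, the counts have bounded second moments and converge in law to $\zeta_i-\frac1m\sum_k\zeta_k$.

The expected maximum is at least an absolute constant times $\sqrt{\log m}$. So there is an absolute $c_0>0$ such that, for infinitely many $\ell$ and all $\varepsilon$ small enough in terms of $\ell$,
$$f(\hat x)-f^{(0)}\ \ge\ f^\star\ \ge\ \Big(1+c_0\sqrt{\frac{\log m}{\theta\ell}}\,\Big)\big(f^{(\ell)}-f^{(0)}\big).$$
On this family, the leading term of $\delta$ in Theorem 6 is optimal up to an absolute constant.

## 5 Recovery for polynomials

In this section $f$ is a polynomial and $X=\{x:Q(|x|)\le1\}$ is compact, where $Q$ is a polynomial map with nonnegative coefficients and $Q(0)=0$. Centered boxes and Euclidean balls are examples. Such a set is preserved when coordinates change sign or are set to zero.

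By the definition in [1, §4.1], an $X$-SAGE certificate for $f-\gamma$ can be written as
$$f-\gamma=P_0+\sum_{k\ge1}(P_k+b_kx^{\alpha_k}),\qquad b_k\ne0,\qquad P_k\ge|b_kx^{\alpha_k}|\ \text{ on }X.\tag{9}$$
Here each $P_k$ is a nonnegative combination of even monomials, and the inequality follows from the sign symmetry of $X$.

As in [1, §4.2], we recover signs by linear algebra modulo two. The new step is to choose the support first. Let $S\subset\{1,\dots,n\}$ be the smallest set that obeys the following rule:

> If $k\ge1$ and some term of $P_k$ has all its variables in $S$, then the variables of $x^{\alpha_k}$ lie in $S$.

A constant term always triggers the rule. The set $S$ is found by applying the rule repeatedly, starting from the empty set. Call $k\geq 1$ *active* if the variables of $x^{\alpha_k}$ lie in $S$.

**Theorem 10.** *Given (9), we have $\gamma=f^\star$ if and only if the following three conditions hold.*

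1. *No term of $P_0$ has all its variables in $S$.*
2. *The following geometric program has value zero:*
$$\min\Big\{\sum_{k\text{ active}}\big(P_k(x)/x^{\alpha_k}-|b_k|\big):x\in X,\ x_i>0\text{ for }i\in S,\ x_i=0\text{ for }i\notin S\Big\}.$$
3. *Some $z\in\mathbb F_2^n$ satisfies $b_k(-1)^{\alpha_k\cdot z}<0$ for all active $k$.*

*In that case, any solutions $x$ and $z$ give a minimizer $((-1)^{z_i}x_i)_i$ of $f$ over $X$.*

*Proof.* Each summand of the program is nonnegative. On a sublevel set, every active monomial $x^{\alpha_k}$ is at least a positive constant times each term of $P_k$. Following the order in which $S$ was generated, and using boundedness of $X$, we see that the coordinates in $S$ stay bounded away from zero. So the minimum is attained.

Suppose the three conditions hold, and evaluate (9) at the stated point. The term $P_0$ vanishes by the first condition, and the active summands vanish by the other two. In an inactive summand every term contains a variable outside $S$, so it vanishes too. Hence $f=\gamma$ at this point.

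Conversely, suppose $x^\star\in X$ and $f(x^\star)=\gamma$. Every summand of (9) vanishes at $x^\star$. The support of $x^\star$ therefore obeys the rule, and so it contains $S$. The first condition follows from $P_0(x^\star)=0$, and the signs of $x^\star$ give the third.

Finally, set to zero the coordinates of $|x^\star|$ outside $S$. The resulting point lies in $X$, the absolute values of the active monomials are unchanged, and no $P_k$ has increased. This point has objective value zero in the program. ∎

Theorem 10 has no approximate version with a constant ratio.

**Proposition 11.** *Let $X=[-1,1]^n$ or $X=\{-1,1\}^n$, and let $f^{(0)}$ be the supremum of those $\gamma$ for which $f-\gamma$ is an $X$-SAGE polynomial. For every fixed $\rho\ge1$, it is NP-hard to find $x\in X$ with $f(x)-f^{(0)}\le\rho(f^\star-f^{(0)})$.*

*Proof.* Take $r$ equations $\alpha_k\cdot z=\epsilon_k$ over $\mathbb F_2$, with $\alpha_k\in\{0,1\}^n$. Approximating the least number of violated equations within any constant factor is NP-hard [18].

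The polynomial $f=\sum_{k=1}^r(1-(-1)^{\epsilon_k}x^{\alpha_k})$ is $X$-SAGE, so $f^{(0)}\ge0$. A point with the stated property therefore has $f(x)\le\rho f^\star$. Since $f$ is multilinear, $x$ can be moved to a vertex of the cube without increasing $f$. At the vertex $((-1)^{z_i})_i$, the value of $f$ is twice the number of equations that $z$ violates. ∎

## 6 Discussion and Conclusion

For signomials on compact convex sets, a good conditional SAGE bound always yields a good point. At level zero the best ratio achievable in polynomial time is exactly $\kappa$, unless P = NP. The perspective method needs higher levels, but it then follows the convergence of the bounds without any assumption on the minimizers.

The levels required by Theorems 6 and 7 are well beyond those solved in practice, so these theorems are mainly structural. Algorithm A is the part meant for computation. It needs only the certificate that a primal-dual solver already produces, and it also improves the lower bound. Since $\kappa\to1$ as $X$ shrinks, it may be useful within branch-and-bound. We have not tested it numerically.

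The restriction to convex constraints cannot simply be dropped. With nonconvex signomial constraints and the objective $f=0$, the bound is tight whenever the problem is feasible, while finding a feasible point is NP-hard.

Two questions remain, since our examples establish sharpness only for $j=0$. Can the threshold $d(j+1)$ in Theorem 5 be replaced by one that is additive in $j$ and $d$? And can the logarithm in Corollary 8 be removed, so that $\mathrm{err}_{C(j+1)}\le C\,\mathrm{gap}_j$ for an integer $C$ independent of $j$?

## Appendix: Proof of Theorem 7

We use the notation of Section 4. For $u\in\mathcal N_s$ with $s\geq1$, write $\bar u=u/s$. All norms are maximum norms. Put
$$t=\sqrt{\Lambda/J},\qquad \sigma=2me^{-2\Lambda},\qquad R=M-J .$$
Since $m\le1/\theta$, every requirement that we place on $C$ depends only on $\theta$. The first is that $R\ge J$.

We need Hoeffding's inequality [19] in the following form. If $u$ records the counts in $J$ draws, with or without replacement, from a population with $m$ types and frequency vector $q$, then $\Pr(\|\bar u-q\|>t)\le\sigma$. With replacement, the probability of $u$ is $\binom Juq^u$. Without replacement from a population with counts $N\in\mathcal N_M$, it is $\binom Ju(N)_u/(M)_J$.

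Apply Lemma 9 with $s=M$. Then $\binom MNv_N=W\mu(N)$, where $W=L(w^M)\ge L(w^\ell)=1$. By Markov's inequality there is a constant $C_1$, depending only on $\theta$, such that $\Delta\le C_1/\sqrt M$ with probability at least $1/2$. Call such $N$ *good*.

Write $p=p(x_N)$, and note that $1-\Delta\le r_i\le(1-\Delta)^{-1}$. For $C$ large enough, every good $N$ therefore satisfies
$$|\log r_i|\le2C_1/\sqrt M,\qquad N_i\ge\theta M/2\ge2J,\qquad \|\bar N-p\|\le2C_1/\sqrt M\le t.\tag{10}$$

**Step 1: comparison of weights.** We claim that, for $C$ large enough,
$$\frac{(N)_u}{(M)_J}\ge\frac12\,p^u\qquad\text{if $N$ is good and }\|\bar u-\bar N\|\le4t.\tag{11}$$
Put $\xi_i=u_i-J\bar N_i$, so that $\sum_i\xi_i=0$ and $|\xi_i|\le4\sqrt{J\Lambda}$. We have
$$\log\frac{(N)_u}{(M)_J\,p^u}=\sum_iu_i\log r_i+\sum_i\sum_{k=0}^{u_i-1}\log\Big(1-\frac k{N_i}\Big)-\sum_{k=0}^{J-1}\log\Big(1-\frac kM\Big).$$
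The number $\sum_i\bar N_i\log r_i$ is the relative entropy between two probability vectors, so it is nonnegative. The first sum is therefore at least $\sum_i\xi_i\log r_i\ge-8mC_1\sqrt{J\Lambda/M}$.

Let $\psi(z)=\int_0^z\log(1-s)\,ds$. Comparing sums with integrals shows that the last two sums together contribute at least
$$\sum_iN_i\psi(u_i/N_i)-M\psi(J/M)+\log(1-J/M).$$
By (10), all arguments of $\psi$ lie in $[0,1/2]$, where $\psi''\ge-2$. Also $u_i/N_i-J/M=\xi_i/N_i$. In the Taylor expansion about $J/M$ the linear terms sum to zero, so
$$\sum_iN_i\psi(u_i/N_i)-M\psi(J/M)\ge-\sum_i\frac{\xi_i^2}{N_i}\ge-\frac{32mJ\Lambda}{\theta M}.$$
Since $J\Lambda/M\le1/C$, the total is at least $-\log2$ for large $C$. This proves (11).

**Step 2: summands near $N$.** Put
$$S_1(N)=\sum_{u:\,\|\bar u-\bar N\|\le4t}p^uh_u(x_N).$$
By (7), (11) and $W\ge1$, we have $\mathbb E[\mathbf 1_{\rm good}S_1]\le2G$.

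**Step 3: summands far from $N$.** Put
$$S_2(N)=\sum_{u:\,\|\bar u-\bar N\|>4t}\ \ \sum_{u':\,\|\bar u'-\bar N\|\le2t}a_{uu'}\,p^{u'}.$$
Call a pair $(\eta,u)\in\mathcal N_R\times\mathcal N_J$ *distant* if $\|\bar\eta-\bar u\|>2t$. Every $L(y^\eta F_u)$ is nonnegative, so the equality in (7) gives
$$G\ge\sum_{(\eta,u)\text{ distant}}\binom R\eta\Big(\sum_{u'}a_{uu'}v_{\eta+u'}-b_uv_{\eta+u}\Big).\tag{12}$$

Group the negative terms of (12) by $N=\eta+u$. Since $\bar u-\bar N=(R/M)(\bar u-\bar\eta)$, each such term has $\|\bar u-\bar N\|>t$. By (2) and Hoeffding's inequality without replacement, their total size is at most
$$BW\sum_N\mu(N)\sum_{u:\,\|\bar u-\bar N\|>t}\binom Ju\frac{(N)_u}{(M)_J}\le BW\sigma .$$

Group the positive terms of (12) by $N=\eta+u'$. Suppose $N$ is good and $(u,u')$ occurs in $S_2(N)$. Then $\eta=N-u'$ is nonnegative by (10), and
$$\|\bar\eta-\bar N\|=(J/R)\,\|\bar N-\bar u'\|\le2t .$$
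So $(\eta,u)$ is distant. By (11), the corresponding term of (12) is
$$W\mu(N)\frac{(N)_{u'}}{(M)_J}\,a_{uu'}\ge\frac12\,W\mu(N)\,a_{uu'}p^{u'}.$$
Distinct triples $(N,u,u')$ give distinct terms. Dividing (12) by $W\geq1$, we obtain
$$\mathbb E[\mathbf 1_{\rm good}S_2]\le2G+2B\sigma.$$

**Step 4: conclusion.** Let $N$ be good, and evaluate (3) at $x_N$. For each $u$ not counted in $S_1(N)$, use the bound $p^uh_u(x_N)\le\sum_{u'}a_{uu'}p^{u'}$.

By (10), the resulting terms that are not counted in $S_2(N)$ have $\|\bar u'-p\|>t$. By (2) and Hoeffding's inequality with replacement, they sum to at most $B\sigma$. Hence
$$\theta\,(f(\hat x)-\gamma)\le p_1\,(f(x_N)-\gamma)\le S_1(N)+S_2(N)+B\sigma .$$
Now take expectations over the good $N$, which have total probability at least $1/2$. Steps 2 and 3 give
$$\frac\theta2\,(f(\hat x)-\gamma)\le4G+3B\sigma,$$
which is the inequality of Theorem 7. ∎
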